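# Unbiased Sparsification with a Prescribed Covariance: One Atom per Constraint on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

How many atoms does a nonnegative random vector $Q$ with mean $p$ need if its covariance must stay below a given matrix $C$? Wang and Li recently found the worst-case answer when $C$ is a multiple of the residual covariance left by $d$ exactly protected statistics. They left open the optimum on a given instance, and lower bounds for peaked weights.

We prove a bound for every $p$ and every $C$. If $C=RR^\top$ for a square matrix $R$, then any integer budget of at least $1+\sum_i\bigl(1-R_{ii}^2/(p_i^2+C_{ii})\bigr)$ atoms suffices, on every realization. For protected sparsification with Loewner factor $\gamma$, the least budget therefore lies between $N=\sum_ip_i/(p_i+\gamma)$ and $\lceil N\rceil+d+2$, for all weights and all constraints. No continuous formula can locate it in a window shorter than $d-1$. Signed, biased and unprotected estimators still need $N-2\sqrt N$ atoms on average.

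The main tool is a comparison theorem: nonnegative weights can always match the variance of the signed unbiased estimator built from volume sampling. It also gives a spectral form of Carathéodory's theorem that contains the curve of Wang and Li. When the budget is imposed in expectation, an elimination algorithm attains the protected bound in $O(k^2(d+1))$ operations on $k$ coordinates.

## 1 Introduction

A survey sample, a sparsified gradient, a coreset and a sampled attention row all replace a positive vector $p\in\mathbb R^k$ by a random vector $Q$ with few nonzero entries. One wants $\mathbb EQ=p$, nonnegative weights and a fixed budget. One often also wants known totals to be reproduced on every draw. The responses $g$ that will be summed against $Q$ are usually unknown, so the error is controlled by a Loewner bound on $\operatorname{Cov}(Q)$.

Wang and Li (2026) solved this problem in the worst case. For a probability vector $p$ and constraints $AQ=Ap$ of effective rank $d$, they construct an $m$-sparse law with

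$$\operatorname{Cov}(Q)\preceq\frac{k-m}{(m-d)(k-d-1)}\,C_{p\mid A},\tag{1}$$

where $C_{p\mid A}$ is the covariance of one categorical draw after regression on the protected statistics. The coefficient cannot be lowered for all instances at once. Their experiments show, however, that attention weights are far from the extremal instances. They determine the optimum on a given instance for class constraints with uniform weights in each class, and ask for the general case.

**The benchmark.** Forget the constraints and the fixed budget, and allow coordinate $i$ the variance $\sigma_i^2$. The cheapest unbiased scheme is then Poisson sampling. It keeps the coordinates independently, with probabilities and expected size

$$\pi_i=\frac{p_i^2}{p_i^2+\sigma_i^2},\qquad N=\sum_i\pi_i.\tag{2}$$

Its covariance is $\Sigma=\operatorname{diag}(\sigma_i^2)$. Survey practice then calibrates the weights to the known totals (Deville and Särndal, 1992). Calibration introduces bias, can make weights negative, and reaches the residual variance only asymptotically. How many atoms beyond $N$ does it take to have all these properties exactly?

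**Answer.** It takes one atom per linear constraint and one more to fix the size. More generally, the covariance can be lowered from $\Sigma$ to any $0\preceq C\preceq\Sigma$ with any integer budget

$$m\ \ge\ N+\operatorname{tr}(I-\Sigma^{-1}C)+1 .$$

Nothing is assumed about the weights, the leverage scores or the conditioning of the constraints.

**Signed versus nonnegative weights.** With signed weights, determinantal sampling gives exact variance formulas. Those weights solve a linear system, and nothing keeps them positive. We follow the determinantal estimator along a martingale and stop whenever a weight reaches zero. An inequality for elementary symmetric polynomials shows that restarting without that coordinate never increases the variance.

**Contributions.**

1. **Arbitrary covariance budgets (Theorem 1, Corollary 2).** We bound the support needed for any prescribed covariance matrix. Exact protection and ridge-type balance are special cases.
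2. **Nonnegativity is free relative to volume sampling (Theorem 2).** The comparison holds with constant one, at the same sample size.
3. **The instance optimum (Theorem 3).** We locate it for all $p$ and $A$, up to $d+2$ atoms, and show that a gap of about $d$ is unavoidable.
4. **A sampler and a query-aware bound (Theorems 4 and 5).** The sampler meets the covariance budget exactly and the support budget in expectation. The query-aware bound depends only on a spectrum and implies (1).

## 2 Problem, benchmark, and examples

Fix $p\in\mathbb R^k_{>0}$. An *$m$-sparsifier* of $p$ is a random vector $Q$ that takes finitely many values and satisfies

$$Q\ge0,\qquad \mathbb EQ=p,\qquad|\operatorname{supp}Q|\le m\ \text{ on every realization}.$$

If $\operatorname{Cov}(Q)\preceq C$, then $Q-p\in\operatorname{range}(C)$ almost surely. A singular covariance budget therefore imposes exact linear constraints.

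The next proposition, proved in Appendix A, shows that (2) is a lower bound for a much larger class of estimators.

**Proposition 1 (What the benchmark measures).** *Let $Q$ be any random vector in $\mathbb R^k$, possibly signed.*

*(a) If $\mathbb EQ=p$ and $\operatorname{Cov}(Q)\preceq C$, then $\mathbb E|\operatorname{supp}Q|\ge\sum_ip_i^2/(p_i^2+C_{ii})$.*

*(b) If $\mathbb E(Q-p)(Q-p)^\top\preceq\Sigma=\operatorname{diag}(\sigma_i^2)$ with all $\sigma_i>0$, then $\mathbb E|\operatorname{supp}Q|\ge N-2\sqrt N$, whether or not $Q$ is unbiased.*

**Examples of covariance budgets.**

*Protected probability vectors.* Let $\sum_ip_i=1$ and $P=\operatorname{diag}(p)$. Let $\widehat A$ be $A$ with the row $\mathbf 1^\top$ added, and put $d=\operatorname{rank}\widehat A-1$. As in Wang and Li we assume $d\le k-2$, and we call a sparsifier *admissible* if $\widehat AQ=\widehat Ap$. Their comparator is

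$$C_{p\mid A}=P^{1/2}\,\Pi\,P^{1/2},\tag{3}$$

where $\Pi$ is the orthogonal projection onto $\ker(\widehat AP^{1/2})$. Thus $g^\top C_{p\mid A}\,g$ is the $p$-weighted residual sum of squares of $g$ on the rows of $\widehat A$, and $\operatorname{tr}(I-\Pi)=d+1$.

*Calibrated surveys.* Take $p=\mathbf 1$ and auxiliary vectors $x_i\in\mathbb R^D$, and define $g^\top Cg=\min_v\sum_i\sigma_i^2(g_i-v^\top x_i)^2$. This is the variance of Poisson sampling when the best regression coefficient for $g$ is known in advance. Here $\operatorname{tr}(I-\Sigma^{-1}C)\le D$.

*Approximate balance.* For a kernel matrix $K\succeq0$, take $C=(\Sigma^{-1}+K)^{-1}$. Then $g^\top Cg$ is a kernel ridge regression loss. The quantity $\operatorname{tr}(I-\Sigma^{-1}C)$ is the effective dimension $\operatorname{tr}\,\Sigma K(I+\Sigma K)^{-1}$.

## 3 Sparsification under an arbitrary covariance budget

For a real $k\times k$ matrix $R$ with $C=RR^\top$, put

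$$n(p,R)=\sum_{i=1}^k\Bigl(1-\frac{R_{ii}^2}{p_i^2+C_{ii}}\Bigr).\tag{4}$$

**Theorem 1 (Prescribed covariance).** *For every $p\in\mathbb R^k_{>0}$, every $R\in\mathbb R^{k\times k}$ and every integer $m\ge n(p,R)+1$, some $m$-sparsifier of $p$ satisfies $\operatorname{Cov}(Q)\preceq RR^\top$.*

Replacing $R_{ii}^2$ by $C_{ii}$ in (4) gives the lower bound of Proposition 1(a). The two expressions differ only through the off-diagonal entries of $R$.

**Corollary 2 (One atom per unit of removed variance).** *Let $\Sigma=\operatorname{diag}(\sigma_i^2)\succ0$ and $0\preceq C\preceq\Sigma$. Put $B=\Sigma^{-1/2}C\Sigma^{-1/2}$ and $R=\Sigma^{1/2}B^{1/2}$. Then $RR^\top=C$ and*

$$n(p,R)\le N+\operatorname{tr}(I-B).$$

*Hence every integer $m\ge N+\operatorname{tr}(I-B)+1$ admits an $m$-sparsifier with $\operatorname{Cov}(Q)\preceq C$.*

*Proof.* Since $0\preceq B\preceq I$, we have $B^{1/2}\succeq B$. Write $u=B_{ii}\in[0,1]$ and $t=p_i^2/\sigma_i^2$. Then

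$$\frac{R_{ii}^2}{p_i^2+C_{ii}}\ge\frac{u^2}{t+u}\ge\frac1{t+1}-(1-u),$$

because the derivative of $u\mapsto u^2/(t+u)$ is at most one. Since $1/(t+1)=1-\pi_i$, summing over $i$ gives the claim. ∎

### 3.1 Comparison with the closest results

| Result | Covariance bound | Optimality | Construction |
|---|---|---|---|
| Haverbeck et al. (2026), as restated by Wang and Li | $\frac{20}{9(m-2d-2)}C_{p\mid A}$ | none claimed | randomized rounding |
| Zhang (2026) | coefficient of (1) for $d=0$, stated for one quadratic form | worst case | boundary martingale |
| Wang and Li (2026), general $A$ | (1) | worst case | ellipsoid method, factor $1+\varepsilon$ |
| Wang and Li (2026), partitions | multiple of $C_{p\mid A}$ | exact if weights are uniform in each class | stratified law |
| **This paper** | any $C\succeq0$ | within $d+2$ atoms on every protected instance | existence for a fixed budget, elimination for an expected budget |

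### 3.2 How the bound is attained

We first control a single quadratic form $H\succ0$. Let $E\subseteq[k]$ with $|E|\ge m$, and let $\lambda\in[0,\infty)^E$ have fewer than $m$ zero entries. Call $(E,\lambda)$ a *state*. *Volume sampling* in this state draws an $m$-subset $S\subseteq E$ with

$$\Pr(S)\ \propto\ \det(H_S)\prod_{i\in E\setminus S}\lambda_i,\qquad\text{and we put}\qquad G_{E,\lambda}=\mathbb E\,[H_S^{-1}].$$

Here $H_S$ is a principal submatrix, and its inverse is padded with zeros. Every $i\in E$ lies in a set of positive probability, so $G=G_{E,\lambda}$ is positive definite on $\mathbb R^E$.

For $q\in\mathbb R^E$, the vector $H_S^{-1}G^{-1}q$ is $m$-sparse and has mean $q$. Its expected squared $H$-norm is $q^\top G^{-1}q$. It can have negative entries even when $q>0$.

**Theorem 2 (Nonnegative weights match volume sampling).** *For every state and every $q\in\mathbb R^E_{\ge0}$, there is a random $Q\in\mathbb R^E_{\ge0}$ with finitely many values such that $\mathbb EQ=q$, $|\operatorname{supp}Q|\le m$ and*

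$$\mathbb E\,Q^\top HQ\le q^\top G_{E,\lambda}^{-1}\,q .$$

*Construction.* Varying one $\lambda_i$ moves $G$ along a segment. If $y=G^{-1}q$ is held fixed, both the point $Gy$ and its cost $y^\top Gy$ move affinely. We move at random along this segment until either the membership of $i$ in $S$ is decided or the point reaches the boundary of the orthant.

*Obstacle 1: a coordinate can vanish while volume sampling still uses it.* A nonnegative martingale must then keep that coordinate at zero. Lemma 4 shows that this costs nothing.

We need some notation. Let $e_l$ be the $l$-th elementary symmetric polynomial, and let $\rho_l=e_l/e_{l-1}$. Write $y_{-a}$ for $y$ with entry $a$ removed. For a symmetric matrix $X$, evaluate $e_l$ on the eigenvalues, so that $e_l(X)=\sum_{|S|=l}\det X_S$. Put $T_l(X)=\sum_{|S|=l+1}\operatorname{adj}(X_S)$, with each term padded by zeros. The matrix determinant lemma gives

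$$e_{l+1}(X-vv^\top)=e_{l+1}(X)-v^\top T_l(X)\,v.\tag{5}$$

By (5) and the orthogonal invariance of $e_{l+1}$, the matrix $T_l(X)$ is diagonal in any eigenbasis of $X$. If $X$ has eigenvalues $x$, then $T_l(X)$ has eigenvalues $e_l(x_{-a})$. Hence

$$T_l(X)+X\,T_{l-1}(X)=e_l(X)\,I.\tag{6}$$

The following standard facts are proved in Appendix A.

**Lemma 3 (Symmetric polynomials).**

*(a) If $y\in\mathbb R^n_{>0}$ and $1\le l\le n$, then $\rho_{l+1}(y)\le\rho_l(y_{-a})\le\rho_l(y)$ for every $a$.*

*(b) If $y\in\mathbb R^n_{>0}$, $2\le m\le n$, $\mu>0$ and $\sum_ay_a/(y_a+\mu)\le m-1$, then $\rho_m(y)\le\mu$.*

*(c) Let $X$ be symmetric, with at most one nonpositive eigenvalue and $e_m(X)>0$. Then $e_l(X)>0$ and $T_l(X)\succ0$ for $0\le l\le m-1$.*

**Lemma 4 (Restriction inequality).** *Let $(E,\lambda)$ be a state with $|E|>m$, and let $j\in E$. Put $G=G_{E,\lambda}$, and let $G'$ be the matrix of the state with $j$ deleted. If $q_j=0$ and $q'=q|_{E\setminus j}$, then*

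$$q'^\top G'^{-1}q'\le q^\top G^{-1}q .$$

*Proof.* Both sides are continuous in $\lambda$ on the set of states, so assume $\lambda>0$. Write $H$ for $H_E$ and $\Lambda=\operatorname{diag}(\lambda)$. Replacing $H$ by $\Lambda^{-1/2}H\Lambda^{-1/2}$ and $q$ by $\Lambda^{1/2}q$ reduces the claim to $\lambda=\mathbf 1$. With $j$ as the last index,

$$H=\begin{pmatrix}H'&h\\h^\top&\eta\end{pmatrix},\qquad G=\frac{T_{m-1}(H)}{e_m(H)},\qquad G'=\frac{T_{m-1}(H')}{e_m(H')}.$$

We claim that every $u$ with $u^\top G'u<1$ extends to a vector $v=(u,s)$ with $v^\top Gv<1$.

Put $X=H'-uu^\top$. By (5), the hypothesis says $e_m(X)>0$, and the conclusion says $e_m(H-vv^\top)>0$. For $m=1$, take $s=0$.

Let $m\ge2$. The matrix $X$ is a rank-one perturbation of a positive definite matrix, so Lemma 3(c) applies to it. Define

$$J=e_{m-1}(X)\,T_{m-2}(X)^{-1}\succ0 .$$

By (6), $J-X=T_{m-1}(X)T_{m-2}(X)^{-1}$. This is a product of commuting positive definite matrices, so

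$$J+uu^\top\succeq X+uu^\top=H'.\tag{7}$$

Expanding the principal minors that contain $j$ gives

$$e_m(H-vv^\top)=e_m(X)+e_{m-1}(X)\Bigl[\eta-s^2-(h-su)^\top J^{-1}(h-su)\Bigr].$$

By the Sherman–Morrison formula, the maximum of the bracket over $s$ is $\eta-h^\top(J+uu^\top)^{-1}h$. By (7) this is at least $\eta-h^\top H'^{-1}h$, which is positive because $H\succ0$. This proves the claim.

By homogeneity, $\min_s(u,s)^\top G(u,s)\le u^\top G'u$ for all $u$. Since $q_j=0$,

$$q^\top G^{-1}q=\max_{v}\,(2q^\top v-v^\top Gv)\ge\max_u\,(2q'^\top u-u^\top G'u)=q'^\top G'^{-1}q'.\qquad∎$$

*Proof of Theorem 2.* We use induction on the size $|E|+|\{i:\lambda_i>0\}|$ of the state. If $|E|=m$, then $G=H_E^{-1}$ and $Q=q$ works. Let $|E|>m$.

If $q$ has a zero coordinate, apply Lemma 4 and the induction hypothesis. This settles all points with a zero coordinate, in all states of the current size.

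Now let $q>0$. Put $y=G^{-1}q$ and choose $i$ with $\lambda_i>0$. Define

$$G(\alpha)=\alpha\,\mathbb E[H_S^{-1}\mid i\in S]+(1-\alpha)\,\mathbb E[H_S^{-1}\mid i\notin S],\qquad q(\alpha)=G(\alpha)y .$$

Both conditioning events have positive probability, because $|E|>m$ and $\lambda$ has fewer than $m$ zeros. We have $G=G(\alpha_0)$ for $\alpha_0=\Pr(i\in S)$.

Let $[\alpha_-,\alpha_+]$ be the set of $\alpha\in[0,1]$ with $q(\alpha)\ge0$. It contains $\alpha_0$ in its interior. We show that each endpoint $\alpha$ admits a nonnegative $m$-sparse law with mean $q(\alpha)$ and cost $\mathbb E\,Q^\top HQ\le y^\top G(\alpha)y$.

- If $0<\alpha<1$, then $G(\alpha)$ is the matrix of a state that differs from $(E,\lambda)$ only in the positive value of $\lambda_i$. The point $q(\alpha)$ has a zero coordinate, and that case is settled.
- If $\alpha=0$, then $G(0)$ is the padded matrix of the state with $i$ deleted, and induction applies.
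- If $\alpha=1$, set $\lambda_i=0$. If there are still fewer than $m$ zeros, then $G(1)$ is the matrix of a smaller state, and induction applies. Otherwise the zeros form an $m$-set $F$ and $G(1)=H_F^{-1}$. Then $q(1)$ is itself $m$-sparse, with $q(1)^\top Hq(1)=y^\top G(1)y$.

Choose $\alpha\in\{\alpha_-,\alpha_+\}$ with mean $\alpha_0$, and draw from the corresponding law. Since $G(\alpha)$ is affine in $\alpha$, the result has mean $Gy=q$ and cost at most $y^\top Gy=q^\top G^{-1}q$. ∎

The bound has a spectral form. Take $E=[k]$ and $\lambda>0$, and let $L=\Lambda^{-1/2}H\Lambda^{-1/2}$ have eigenvalues $y_a$ and orthonormal eigenvectors $w_a$. By (6),

$$G^{-1}-H=\Lambda^{1/2}\,T_m(L)\,T_{m-1}(L)^{-1}\Lambda^{1/2}.$$

Theorem 2 and Lemma 3(a) therefore give an $m$-sparsifier of $p$ with

$$\operatorname{tr}(H\operatorname{Cov}Q)\le\sum_a\rho_m(y_{-a})\,\bigl(w_a^\top\Lambda^{1/2}p\bigr)^2\le\rho_m(y)\sum_i\lambda_ip_i^2.\tag{8}$$

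*Obstacle 2: the law depends on $H$.* As in Wang and Li, convex duality removes this dependence. We apply it once, to the terminal law. Let $\mathcal C_m$ be the set of matrices $C$ such that $\operatorname{Cov}(Q)\preceq C$ for some $m$-sparsifier of $p$. The next lemma is proved in Appendix A.

**Lemma 5 (Duality).** *The set $\mathcal C_m$ is closed and convex. If a symmetric matrix $C$ is not in $\mathcal C_m$, then some $H\succ0$ satisfies $\operatorname{tr}(HC)<\inf_Q\operatorname{tr}(H\operatorname{Cov}Q)$, where the infimum is over $m$-sparsifiers of $p$.*

*Assembling the bound.* It remains to choose $\lambda$ in (8).

*Proof of Theorem 1.* If $m\ge k$, take $Q=p$. Otherwise $2\le m<k$, since $n(p,R)>0$, and some $R_{ii}$ is nonzero, since $n(p,R)<k$. Suppose $C=RR^\top\notin\mathcal C_m$, and take $H$ from Lemma 5.

Multiplying $R$ by a factor slightly above one keeps the strict inequality of Lemma 5 and strictly lowers $n(p,R)$. We may therefore assume $n(p,R)<m-1$. Changing signs of columns, we may also assume $R_{ii}\ge0$. The function

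$$F(a)=\|I-\operatorname{diag}(a)R\|_F^2+\sum_ia_i^2p_i^2=\sum_i\bigl(1-2a_iR_{ii}+a_i^2(p_i^2+C_{ii})\bigr)$$

attains its minimum $n(p,R)$ at a nonnegative vector. Hence $F(a)\le m-1$ for some $a>0$. Put

$$\lambda_i=a_i^2,\qquad Y=\operatorname{diag}(a)R,\qquad\mu=\frac{\operatorname{tr}(HC)}{\sum_i\lambda_ip_i^2}>0 .$$

Over all matrices $Y'$, the expression $\mu^{-1}\operatorname{tr}(Y'^\top LY')+\|I-Y'\|_F^2$ is minimized at $Y'=\mu(L+\mu I)^{-1}$, with value $\sum_ay_a/(y_a+\mu)$. Since $\operatorname{tr}(Y^\top LY)=\operatorname{tr}(HC)$,

$$\sum_a\frac{y_a}{y_a+\mu}\le\frac{\operatorname{tr}(HC)}{\mu}+\|I-Y\|_F^2=F(a)\le m-1 .$$

Lemma 3(b) gives $\rho_m(y)\le\mu$. By (8), some $m$-sparsifier has $\operatorname{tr}(H\operatorname{Cov}Q)\le\operatorname{tr}(HC)$. This contradicts the choice of $H$. ∎

## 4 The instance optimum for arbitrary weights and constraints

Let $p$ be a probability vector. Write $m^*(p,A,\gamma)$ for the least budget at which an admissible law has $\operatorname{Cov}(Q)\preceq\gamma C_{p\mid A}$. Write $\gamma^*(p,A,m)$ for the least factor at budget $m$. Define

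$$N_p(\gamma)=\sum_i\frac{p_i}{p_i+\gamma},$$

and for $0<n\le k$ let $\gamma_p(n)\ge0$ solve $N_p(\gamma)=n$.

**Theorem 3 (Instance optimum).** *For every $(p,A)$ of effective rank $d$ and every $\gamma>0$,*

$$\lceil N_p(\gamma)\rceil\le m^*(p,A,\gamma)\le\lceil N_p(\gamma)\rceil+d+2 .$$

*Consequently, for $d+3\le m\le k$,*

$$\gamma_p(m)\le\gamma^*(p,A,m)\le\gamma_p(m-d-2).$$

*Moreover, every random vector with $\mathbb E(Q-p)(Q-p)^\top\preceq\gamma\operatorname{diag}(p)$ has expected support at least $N_p(\gamma)-2\sqrt{N_p(\gamma)}$.*

*Proof.* Take $\Sigma=\gamma P$ and $C=\gamma C_{p\mid A}\preceq\Sigma$, so that $N=N_p(\gamma)$. The lower bounds follow from Proposition 1. By (3), Corollary 2 applies with $B=\Pi$ and $\operatorname{tr}(I-B)=d+1$. The resulting sparsifier is admissible because $\widehat AC=0$. The second display follows from the first, since $N_p$ is decreasing. ∎

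The last statement of the theorem bounds what bias can gain on any instance. Wang and Li showed that it gains nothing in the worst case.

**Peaked weights.** Let $p_i\propto i^{-\alpha}$ with $\alpha>1$ fixed, and let $m\to\infty$ with $m=o(k)$ and $d=o(m)$. Comparing $N_p$ with the integral $\int_0^\infty(1+x^\alpha)^{-1}dx$ gives, for every $A$,

$$\gamma^*(p,A,m)=\frac{1+o(1)}{\zeta(\alpha)}\Bigl(\frac{\pi}{\alpha\sin(\pi/\alpha)}\Bigr)^{\alpha}m^{-\alpha}.$$

For $\alpha=2$ this is asymptotic to $3/(2m^2)$. The worst-case curve (1) gives $1/m$. The heavy-coordinate bound of Wang and Li, optimized at $d=0$, gives $24/(\pi^2m^2)$.

**The gap is necessary.** Take $d\ge2$, $k=2d$ and uniform $p$. Every admissible law satisfies $\operatorname{Cov}(Q)\preceq C_{p\mid A}$ (Wang and Li, 2026, Proposition 1), so $m^*(p,A,1)$ is the least feasible budget.

If the columns of $A$ are the $d$ standard basis vectors and their negatives, a random antipodal pair gives $m^*=2$. For almost every perturbation of $A$, the point $Ap$ lies in the affine hull of no $d$ columns, so $m^*\ge d+1$. Hence bounds on $m^*$ that are continuous in $A$ must leave a window of length at least $d-1$ at this instance.

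## 5 An explicit sampler

Theorem 1 is an existence statement. If the support is counted in expectation, there is a direct algorithm, and the additional atom is not needed.

**Theorem 4 (Random elimination).** *For every $p\in\mathbb R^k_{>0}$ and $R\in\mathbb R^{k\times k}$, Algorithm 1 returns $Q\ge0$ with*

$$\mathbb EQ=p,\qquad\operatorname{Cov}(Q)\preceq RR^\top,\qquad\mathbb E|\operatorname{supp}Q|\le n(p,R).$$

*It uses at most $2k$ biased coin flips and $O(k^3)$ real arithmetic operations, including square roots. If $R$ is given as a diagonal matrix plus a factored matrix of rank $D\ge1$, then $O(k^2D)$ operations suffice.*

For protected sparsification take $R=\sqrt\gamma\,P^{1/2}\Pi$, which has this form with $D=d+1$. By Corollary 2 the expected support is at most $N_p(\gamma)+d+1$.

**Algorithm 1.** Start with $x=p$. For $i=1,\dots,k$, repeat the following two steps while $R_{ii}\ne0$, and then set column $i$ of $R$ to zero. At the end, return $x$.

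1. *Pivot.* Put $r=R_{\cdot i}/R_{ii}$, $s=x_i^2+\sum_{j\ne i}R_{ij}^2$ and $\theta_*=R_{ii}^2/s$. Let $[\theta_-,\theta_+]$ be the set of $\theta\in[-1,\theta_*]$ with $x+\theta x_ir\ge0$. Draw $\theta\in\{\theta_-,\theta_+\}$ with mean zero, and update

$$x\leftarrow x+\theta x_ir,\qquad R_{\cdot j}\leftarrow R_{\cdot j}+\theta R_{ij}\,r\quad(j\ne i),\qquad R_{\cdot i}\leftarrow\sqrt{s(1+\theta)(\theta_*-\theta)}\;r .$$

2. *Clean up.* While some $j$ has $x_j=0$ and a nonzero row $R_{j\cdot}$, let $u$ be the unit vector along that row. Replace $R$ by $R(I-uu^\top)$, and then set column $j$ to zero.

For diagonal $R$ this is Poisson sampling. In general, $RR^\top$ is the covariance that has not yet been spent.

*Proof of Theorem 4.* Put $M=xx^\top+RR^\top$ and $z_j=R_{jj}^2/M_{jj}\in[0,1]$, with $z_j=1$ if $M_{jj}=0$. Initially $\sum_jz_j=k-n(p,R)$. We show that $x$ is a martingale, $M$ is a supermartingale in Loewner order, and $\sum_jz_j$ is a submartingale.

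*Termination.* Before each pivot, $x_j=0$ implies that row $j$ vanishes. Hence $\theta_-<0<\theta_+$. Zero coordinates with zero rows stay zero under all updates, and so do zero columns. Each pivot either creates a new zero of $x$ or has $\theta=\theta_*$, which clears column $i$. There are therefore at most $2k$ pivots and $k$ projections, and $R=0$ at the end.

*Pivots.* The new $x$ is affine in $\theta$. So is the new $M$, because its coefficient of $\theta^2$ is $s\,rr^\top-s\,rr^\top=0$. At $\theta=0$, the quantities $x$, $M$ and $z$ keep their old values. Direct substitution gives

$$z_i(\theta)=\frac{\theta_*-\theta}{1+\theta_*},$$

which is affine. For $j\ne i$ with $x_j>0$, the function $z_j(\theta)$ is the square of an affine function divided by an affine function that is positive on $(\theta_-,\theta_+)$. It is therefore convex there. The value one at an endpoint with $M_{jj}=0$ preserves convexity. If $x_j=0$, then $z_j=1$ throughout. By Jensen's inequality, $\sum_jz_j$ does not decrease in expectation.

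*Projections.* A projection lowers $M$. Write $\delta_l$ for the $l$-th standard row vector. For every row $l$,

$$1-z_l\le\min_a\bigl(\|\delta_l-aR_{l\cdot}\|^2+a^2x_l^2\bigr),$$

with equality if $M_{ll}>0$. Moreover,

$$\|\delta_l-aR_{l\cdot}(I-uu^\top)\|^2=\|(\delta_l-aR_{l\cdot})(I-uu^\top)\|^2+u_l^2\le\|\delta_l-aR_{l\cdot}\|^2+u_l^2 .$$

Rows with $M_{ll}=0$ do not change. So each $z_l$ with $l\ne j$ falls by at most $u_l^2$. Meanwhile $z_j$ rises from $u_j^2$ to $1$. Since $\|u\|=1$, the sum does not decrease.

*Column deletions.* A column is deleted only when its diagonal entry is zero. This lowers $M$ and changes no numerator $R_{ll}^2$, so no $z_l$ decreases.

At the end $M=QQ^\top$, and $\sum_jz_j$ is the number of zeros of $Q$. The three displayed properties follow. Each step costs $O(k^2)$ operations. Appendix B treats the low-rank case. ∎

## 6 The query-aware value

Suppose a loss $(Q-p)^\top W(Q-p)$ with $W\succeq0$ is known before the law is chosen. Wang and Li show that optimizing the law is then NP-hard. Theorem 2 bounds the optimal value through a spectrum.

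Let $s$ be the vector of the $k-d-1$ eigenvalues of $L_0=\Pi P^{1/2}WP^{1/2}\Pi$ on the range of $\Pi$. Its nonzero entries are the nonzero eigenvalues of $WC_{p\mid A}$.

**Theorem 5 (Spectral Carathéodory bound).** *For $d+1\le m\le k$, some admissible $m$-sparsifier satisfies*

$$\mathbb E\,(Q-p)^\top W(Q-p)\le\frac{e_{m-d}(s)}{e_{m-d-1}(s)},$$

*where the ratio is read as zero if its numerator vanishes.*

*Proof.* Fix $\varepsilon>0$. For $t\ge\varepsilon$, apply (8) with $\lambda_i=1/p_i$, choosing $H$ so that

$$L=L_0+\varepsilon\Pi+t(I-\Pi).$$

The unit vector $\Lambda^{1/2}p=P^{1/2}\mathbf 1$ lies in $\ker\Pi$, so it is an eigenvector of $L$ with eigenvalue $t$. We obtain $C_t\in\mathcal C_m$ such that $B_t=P^{-1/2}C_tP^{-1/2}$ satisfies

$$\operatorname{tr}(LB_t)\le\rho_m(\underbrace{t,\dots,t}_{d},\,s+\varepsilon\mathbf 1)\longrightarrow\rho_{m-d}(s+\varepsilon\mathbf 1)\qquad(t\to\infty).$$

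The matrices $B_t$ are thus bounded, and every limit point $B$ satisfies $(I-\Pi)B=0$. By Lemma 5, $P^{1/2}BP^{1/2}\in\mathcal C_m$. The corresponding sparsifier is admissible, and its loss is at most $\operatorname{tr}(L_0B)\le\rho_{m-d}(s+\varepsilon\mathbf 1)$.

Now let $\varepsilon\to0$ and use closedness again. Admissible laws live on the simplex, so their covariances are bounded. If $s$ has at least $m-d$ positive entries, the ratio converges to the stated value. If it has $r<m-d$ positive entries, Lemma 3(a) bounds the ratio by $\rho_{r+1}(s+\varepsilon\mathbf 1)$, which tends to zero. ∎

**Reading the result.** Take $d=0$, and let $W$ be the Gram matrix of points in a Hilbert space. Then $s$ is the spectrum of their covariance, up to zeros. Their mean lies within squared distance $e_m(s)/e_{m-1}(s)$ of the convex hull of some $m$ of them. The bound vanishes once $m$ exceeds the dimension, which is Carathéodory's theorem.

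For general $d$, Newton's inequalities give

$$\frac{e_{m-d}(s)}{e_{m-d-1}(s)}\le\frac{k-m}{(m-d)(k-d-1)}\operatorname{tr}(WC_{p\mid A}).$$

Together with Lemma 5 this recovers (1). The curve of Wang and Li is the value of the spectral bound at a flat spectrum.

## 7 Related work and conclusion

**Boundary martingales and balanced sampling.** Walking to the boundary of a constraint polytope is the flight phase of the cube method (Deville and Tillé, 2004). Zhang (2026) and Wang and Li (2026) use such walks to obtain sharp worst-case constants. Our proofs keep this device, with different directions and potentials. Deville and Tillé (2005) proposed the residual variance under Poisson sampling as an approximation for balanced designs. Corollary 2 attains it as an upper bound, at the price of random weights and one additional atom per constraint, plus one.

**Rounding and lower bounds.** Sub-isotropic rounding (Bansal, 2019), the Gram–Schmidt walk design (Harshaw et al., 2024) and the laws of Ercan (2026) control covariance up to constant factors or a trade-off parameter. They fix the nonzero weights in advance and give tail bounds, which our results do not. The sequential form of Algorithm 1 is related to these walks and to correlated Poisson sampling (Bondesson and Thorburn, 2008). Proposition 1(a) is an elementary bound in the spirit of Godambe and Joshi (1965). Aronow and Lopatto (2026) prove minimax lower bounds for general unbiased estimators of bounded outcomes.

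**Volume sampling and quadrature.** Ratios of elementary symmetric polynomials govern the error of volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012). Dereziński and Warmuth (2017) use volume sampling for unbiased estimation. The spectral formula for $\mathbb E[H_S^{-1}]$ is known (Rodomanov and Kropotov, 2020), and Belhadji et al. (2020) use its continuous form for quadrature with signed weights. For positive weights, Hayakawa et al. (2022) bound the squared error by a spectral tail sum. The new steps here are the restriction inequality, which transfers the exact signed variance to nonnegative weights, and the bound (4).

**Conclusion.** On every instance, unbiased, nonnegative and exactly protected sparsification costs about one atom per constraint more than independent sampling. Three limits remain. The guarantees concern second moments only. The efficient sampler controls the support in expectation, and we have no comparable algorithm for the fixed budget of Theorem 1. Finally, Theorem 3 leaves a window of $d+2$ atoms, inside which the optimum depends discontinuously on $A$.

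## Appendix A: Auxiliary proofs

### A.1 Proof of Proposition 1

Suppose $\mathbb E(Q_i-p_i)^2\le\sigma_i^2$. Put $b=p-\mathbb EQ$ and $a_i=p_i/(p_i^2+\sigma_i^2)$. We have

$$\mathbf 1\{Q_i\ne0\}\ge2a_iQ_i-a_i^2Q_i^2,\qquad\mathbb EQ_i^2\le\sigma_i^2+p_i^2-2p_ib_i .$$

Taking expectations gives $\Pr(Q_i\ne0)\ge\pi_i-2a_i(1-\pi_i)b_i$. Part (a) is the case $b=0$ and $\sigma_i^2=C_{ii}$.

In part (b), $bb^\top\preceq\Sigma$, so $\sum_ib_i^2/\sigma_i^2\le1$. Also $a_i^2\sigma_i^2=\pi_i(1-\pi_i)\le\pi_i$. The Cauchy–Schwarz inequality gives $\sum_ia_i|b_i|\le\sqrt N$, and the claim follows. ∎

### A.2 Proof of Lemma 3

(a) Write $e_l'=e_l(y_{-a})$, with $e'_{-1}=0$, so that $e_l(y)=e_l'+y_ae_{l-1}'$. After clearing denominators, the two inequalities become $e'_{l+1}e'_{l-1}\le(e'_l)^2$ and $e'_le'_{l-2}\le(e'_{l-1})^2$. Both follow from Newton's inequalities.

(b) We have $\sum_ay_ae_{m-2}(y_{-a})=(m-1)e_{m-1}(y)$. Dividing by $e_{m-1}(y)$ and using (a),

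$$m-1=\sum_a\frac{y_a}{y_a+\rho_{m-1}(y_{-a})}\le\sum_a\frac{y_a}{y_a+\rho_m(y)} .$$

The function $\mu\mapsto\sum_ay_a/(y_a+\mu)$ is strictly decreasing, so $\rho_m(y)\le\mu$.

(c) Write the eigenvalues of $X$ as $(x_0,y)$ with $y>0$. Since $e_m(X)>0$, the vector $y$ has at least $m-1$ entries. From $e_m(X)=e_{m-1}(y)\,(\rho_m(y)+x_0)$ we get $\rho_m(y)+x_0>0$.

The case $l=0$ is trivial, so let $1\le l\le m-1$. By (a), both $\rho_l(y)$ and $\rho_l(y_{-a})$ are at least $\rho_m(y)$. Hence $e_l(X)=e_{l-1}(y)(\rho_l(y)+x_0)>0$. The eigenvalues of $T_l(X)$ are $e_l(y)$ and the numbers $e_{l-1}(y_{-a})(\rho_l(y_{-a})+x_0)$, all of which are positive. ∎

### A.3 Proof of Lemma 5

The set $\mathcal C_m$ is nonempty, because a rescaled categorical draw is a $1$-sparsifier. It is convex, because mixing laws with a common mean mixes their covariances.

To prove closedness, let $C_t\to C$ and $\operatorname{Cov}(Q_t)\preceq C_t$. By Carathéodory's theorem applied to $(Q_t,Q_tQ_t^\top)$, we may assume that each $Q_t$ takes a fixed number of values $q_{t,a}$, with probabilities $w_{t,a}$. The second moments are bounded. Along a subsequence, therefore, $w_{t,a}\to w_a$ and $\sqrt{w_{t,a}}\,q_{t,a}$ converges for every $a$.

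If $w_a>0$, then $q_{t,a}$ converges to a nonnegative $m$-sparse vector. If $w_a=0$, then $w_{t,a}q_{t,a}\to0$, and the contribution of this value to the second moment has a positive semidefinite limit. Discarding the indices with $w_a=0$ leaves an $m$-sparsifier of $p$ with covariance at most $C$.

If $C\notin\mathcal C_m$, strict separation gives a symmetric $H$ with $\operatorname{tr}(HC)<\inf_{C'\in\mathcal C_m}\operatorname{tr}(HC')$. Adding a positive semidefinite matrix to an element of $\mathcal C_m$ keeps it in $\mathcal C_m$, so $H\succeq0$. Adding a small multiple of $I$ to $H$ preserves the strict inequality. ∎

## Appendix B: The sampler for diagonal plus low-rank input

During iteration $i$, store column $i$ of $R$ as an explicit vector. Store the other columns as $\operatorname{diag}(\beta)+UV^\top$, where $U,V\in\mathbb R^{k\times D}$, $\beta_i=0$ and $V_{i\cdot}=0$. Extracting column $i$ at the start of the iteration costs $O(kD)$ operations.

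For $j\ne i$ we have $R_{ij}=U_{i\cdot}V_{j\cdot}^\top$. A pivot therefore replaces $U$ by $U+\theta\,r\,U_{i\cdot}$ and overwrites the explicit column.

A projection is never triggered by row $i$, because $x_i=0$ forces $\theta=-1$, which clears that row. For $j\ne i$, row $j$ equals $U_{j\cdot}V^\top$ plus entries in positions $i$ and $j$. Subtracting $(Ru)u^\top$ thus makes a rank-one change to $U$, changes the explicit column, and makes one further change that is confined to column $j$. That column is then deleted by setting $\beta_j=0$ and $V_{j\cdot}=0$.

The representation is preserved throughout, and each of the $O(k)$ steps costs $O(kD)$ operations. ∎
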